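\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Adaptive Event-triggered Control with a Fixed Output Threshold: Global Exact Regulation of Disturbance-free Output-feedback Systems with Finitely Many Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output detector with a constant threshold needs no computation at the plant side, but the adaptive controller that Zuo and Zhu designed for it is only semiglobal and leaves a residual error. This paper removes both limitations without changing the detector. We consider systems in output-feedback form with unit input gain, known locally Lipschitz nonlinearities and unknown parameters. For every threshold $\gamma$ and every time $T$ we construct a controller with piecewise constant input. If the parameters are constant and obey a known bound, and no disturbance acts, then from every initial state the output is exactly zero from time $T$ on, and each channel is used finitely many times. Samples and their arrival times are assumed exact and free of delay, and finite-dimensional equations must be solved exactly at one instant. Under time-varying parameters and disturbances with unknown bounds, the same controller keeps the state and input bounded, has positive minimum inter-event times, and ultimately keeps the output below $2\gamma-d$ in magnitude, where $d$ is the distance from the initial output to $\gamma\mathbb Z$. No deterministic controller that keeps the state and input bounded under all bounded disturbances guarantees a smaller ultimate bound with this detector.
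\end{abstract}

\begin{IEEEkeywords}
Event-triggered control; Adaptive output feedback; Fixed threshold; Finite-time identification.
\end{IEEEkeywords}

\section{Introduction}

When a feedback loop is closed over a network, every message has a cost. Event-triggered control lowers this cost by sending a signal only after it has changed enough to matter \cite{astrom,tabuada}. The simplest detector transmits the output whenever it has moved by a fixed amount $\gamma$. It needs only a comparator and a memory, but between two messages the controller knows the output only up to $\gamma$.

For uncertain nonlinear plants, many designs trigger the input while reading the plant continuously. Examples are the adaptive scheme of \cite{xing} and the funnel controller for first-order systems in \cite{schaa}. Liu and Huang \cite{liuhuang} obtain global practical regulation in output-feedback form, even with zero dynamics and an uncertain input gain, but their detector monitors the output and the controller states together. Zhang, Wen, Xing and Song \cite{zhang22} use an intermittent output and a filter at the plant side. Zuo and Zhu \cite{zuo} place the whole controller on the far side of the network. Their Theorem 3.1 gives semiglobal boundedness and practical stabilization for $\mathcal C^1$ Lipschitz nonlinearities, a constant parameter with a known bound, and sufficiently small thresholds. Later work treats two asynchronous detectors with a neural observer \cite{shahvali}, non-Lipschitz nonlinearities \cite{nonlip}, and global prescribed performance with dynamic detectors in both channels \cite{zhang26}. For a \emph{known linear} plant, Kofman and Braslavsky \cite{kofman} showed that finitely many level crossings suffice to reach the origin in finite time. We know of no corresponding result for uncertain nonlinear plants.

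This paper keeps the plant class and the output detector of \cite{zuo} and replaces the controller. The contributions are as follows. (1) For the disturbance-free plants of \cite{zuo}, with the same known parameter bound, semiglobal practical stabilization becomes global exact regulation in a prescribed time, with finitely many transmissions in total. The threshold is arbitrary, and the nonlinearities need only be locally Lipschitz. (2) The same controller keeps the state and input bounded when the parameters vary, when their assumed bound is wrong, and when bounded disturbances act. The output is then ultimately below $2\gamma-d$, where $d=\operatorname{dist}(y(0),\gamma\mathbb Z)$. (3) This bound is optimal among deterministic controllers that tolerate all bounded disturbances. The price is a large probing input and, for exactness, one exact model-based computation from exact arrival times.

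Several ideas come from earlier work. Treating crossing times as exact data is the idea of \cite{kofman}, and choosing the input to extract information from a coarse sensor goes back to Delchamps \cite{delchamps}. Alternating estimation and control phases are used by Miller \cite{miller}. Finite-time identification from continuous measurements underlies the adaptive scheme of Karafyllis and Krstic \cite{kk}. Our supervisor follows the logic of switching adaptive control \cite{fu} and of zooming out \cite{brockett}. The main new step is to show that a finite record of crossings determines the state and the relevant parameters, although the nonlinearities are driven by the unmeasured output between crossings.

Section \ref{sec:PF} states the problem. Section \ref{sec:MR} gives the design, the main theorem and the lower bounds. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes.

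\section{Notations and Problem Formulation}\label{sec:PF}

\subsection{Notations}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\|\cdot\|_\infty$ for the supremum norm of a function, and $\Lip$ for the least Lipschitz constant. The first and last unit vectors of $\mathbb R^n$ are $e_1$ and $b$. The matrix $A\in\mathbb R^{n\times n}$ has ones on the first superdiagonal and zeros elsewhere, so $Ae_1=0$. For $H>0$, $D_H=\operatorname{diag}(1,H,\dots,H^{n-1})$.

\subsection{Problem Formulation}
The plant is
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i&=x_{i+1}+\psi_i(y)\theta+\Delta_i,\quad i=1,\dots,n-1,\\
\dot x_n&=u+\psi_n(y)\theta+\Delta_n,\qquad y=x_1,
\end{aligned}
\end{equation}
where $\psi_i$ is the $i$th row of $\psi:\mathbb R\to\mathbb R^{n\times m}$, $\theta(t)\in\mathbb R^m$ is unknown, and $\Delta(t)\in\mathbb R^n$ is a disturbance. In compact form, $\dot x=Ax+bu+f$ with $f=\psi(y)\theta+\Delta$.

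\begin{ass}\label{ass}
The function $\psi$ is known and locally Lipschitz. The signals $\theta$ and $\Delta$ are measurable and bounded.
\end{ass}

Put $\Theta=\sup_t\max\{\|\theta(t)\|,\|\Delta(t)\|\}$, which is unknown, and $\Psi(R)=1+\max_{|y|\le R}\|\psi(y)\|$. Then
\begin{equation}\label{env}
\|f\|\le\Theta\Psi(|y|).
\end{equation}
The designer is given a number $\bar\theta>0$. The plant is called \emph{nominal} if $\Delta=0$ and $\theta$ is a constant with $\|\theta\|\le\bar\theta$.

The detector ED1 at the plant side sends $y(\bar t_k)$ at times $0=\bar t_0<\bar t_1<\cdots$. The detector ED2 at the controller side sends the input at times $0=t_0<t_1<\cdots$. Both values are held:
\[
\begin{aligned}
\bar y(t)&=y(\bar t_k),&& t\in[\bar t_k,\bar t_{k+1}),\\
u(t)&=u(t_j),&& t\in[t_j,t_{j+1}).
\end{aligned}
\]
As in \cite{zuo}, the channels have no delay or noise, and the controller has a clock. It sees only the samples and their arrival times.

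The objective is to keep $x$ and $u$ bounded for every initial state, and to achieve $y(t)=0$ for all $t\ge T$ when the plant is nominal.

\begin{remark}
The plant of \cite{zuo} is the nominal case with $m=1$. In the notation of that paper, the ultimate bound proved there is $\sqrt{2\alpha d(\beta)/c(\beta)}$ with $\alpha>1$, $d(\beta)\ge\delta\bar\theta^2/2$ and $c(\beta)\le\delta$. That bound is therefore at least $\bar\theta$, however small the thresholds are.
\end{remark}

\section{Main Results}\label{sec:MR}

ED1 is the detector of \cite{zuo}, with an arbitrary $\gamma>0$:
\begin{equation}\label{ed1}
\bar t_{k+1}=\inf\{t>\bar t_k:|y(t)-y(\bar t_k)|\ge\gamma\}.
\end{equation}
Thus $|y-\bar y|<\gamma$ at all times, and every sample lies in the set of \emph{levels} $y(0)+\gamma\mathbb Z$. For $r\in\mathbb R$ let $\ell_-(r)\le r<\ell_+(r)$ be the two adjacent levels. Write $\ell_\pm=\ell_\pm(0)$ and $d=\operatorname{dist}(y(0),\gamma\mathbb Z)\le\gamma/2$. Then $\max\{|\ell_-|,|\ell_+|\}=\gamma-d$, so
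\begin{equation}\label{band}
\bar y\in\{\ell_-,\ell_+\}\ \Longrightarrow\ |y|<2\gamma-d .
\end{equation}

The controller below produces a piecewise constant command, and ED2 transmits whenever the command changes. A change occurs either at an instant computed in advance or on arrival of a sample, so ED2 monitors no condition continuously. A sample that arrives at a scheduled instant is processed first.

\subsection{State Estimator}

The basic unit of the controller is a \emph{cycle} $\mathcal C(H,r)$ with step $H\in(0,1]$, set point $r$ and duration $2nH$. If it starts at $t^0$, put $\tau=(t-t^0)/H$, $X=D_H(x-re_1)$ and $U=H^nu$. With a prime for $d/d\tau$,
\begin{equation}\label{scaled}
X'=AX+bU+g,\qquad g=HD_Hf,\quad X_1=y-r .
\end{equation}
To the cycle we attach the numbers
\[
z=\|X(0)\|,\qquad \phi=\sup\|g\|\le H\sup\|f\|.
\]
Fix an integer $N\ge4n$, and put $\eta=4\gamma/N$ and $h=N^{-2}$. The first half of the cycle consists of $n$ probes, and the second half is a correction.

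\emph{Probes.} A probe pushes the output along a fast ramp until ED1 fires, and then undoes the push. Probe $i\in\{0,\dots,n-1\}$ starts at $\tau=i$. Its direction is $\sigma=1$ if $\bar y\le r$ at that moment, and $\sigma=-1$ otherwise. If the first sample after $\tau=i$ has value $y^*$ and arrives in $(i+(J-1)h,i+Jh]$ for an integer $J\le N$, the reading is
\[
\hat w_i=y^*-r-\sigma\eta J .
\]
If no sample arrives in $(i,i+Nh]$, put $J=N$ and $\hat w_i=\bar y-r$. Define
\[
q(\tau)=\sigma\eta j\ \text{ on }[i+(j-1)h,\,i+jh),\quad j=1,\dots,J,
\]
and $q=0$ outside these intervals. This definition is causal. On $[0,n)$ the input is
\begin{equation}\label{probe}
U(\tau)=h^{-n}\sum_{l=0}^n(-1)^l\binom nl q(\tau-lh).
\end{equation}

Let $p$ be obtained by convolving $q$ with the kernel $h^{-1}1_{[0,h]}$ a total of $n$ times. Then $p^{(n)}$ equals \eqref{probe}, and $p(\tau)$ is a weighted average of $q$ over $[\tau-nh,\tau]$. Since $(N+n)h<1$, the vector $P=(p,\dots,p^{(n-1)})^\top$ vanishes at all integers and on $[n,2n]$. During probe $i$,
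\begin{equation}\label{pb}
\begin{aligned}
&0\le\sigma p\le\eta J\le4\gamma&&\text{on }[i,i+1],\\
&\sigma p\ge\eta(J-n)&&\text{on }[i+(J-1)h,\,i+Jh].
\end{aligned}
\end{equation}
Moreover $\|P\|$ and $|p^{(n)}|$ are at most $C_N=4\gamma(2N^2)^n$. Put $W=X-P$ and $w=W_1$, so that $y=r+w+p$.

The next lemma bounds the reading error. Its proof is in the Appendix.

\begin{lemma}\label{lem:read}
Every reading satisfies $|\hat w_i-w(i)|\le6\gamma$ and
\[
|\hat w_i-w(i)|\le n\eta+\max_{0\le\tau\le1/N}|w(i+\tau)-w(i)|.
\]
\end{lemma}

\emph{Correction.} Let $O$ have rows $e_1^\top e^{iA}$, $i=0,\dots,n-1$, and let
\[
G=[e^{(n-1)A}b_0,\dots,e^Ab_0,b_0],\qquad b_0=\int_0^1e^{\tau A}b\,d\tau .
\]
The matrix $O$ is invertible because $n$ values determine a polynomial of degree less than $n$. The matrix $G$ is invertible because $e^A-I$ is nilpotent and $(e^A-I)^{n-1}b_0=e_1\ne0$. The state estimate and the correction are
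\begin{equation}\label{corr}
\hat X=O^{-1}\hat w,\qquad (v_0,\dots,v_{n-1})^\top=-G^{-1}e^{2nA}\hat X,
\end{equation}
and $U=v_i$ on $[n+i,n+i+1)$.

The following constants depend only on $n$:
\begin{gather*}
E=\max_{0\le\tau\le2n}\|e^{\tau A}\|,\quad \kappa=nE\max\{1,\|O^{-1}\|,\|G^{-1}\|\},\\
c=8\kappa^3,\qquad K=2^{n+1}c^2,\qquad c_1=c(K+3).
\end{gather*}

\begin{lemma}\label{lem:cycle}
Let $\delta=\min\{\gamma,\eta+z/N\}+\phi$. Then $\|v\|$ and $\|W(\tau)\|$, $0\le\tau\le2n$, are at most $c(z+\delta)$, and $\|X(2n)\|\le c\delta$.
\end{lemma}
\proofnow
On $[0,n]$ we have $W'=AW+g$ and $W(0)=X(0)$. Hence $|w'|\le Ez+2nE\phi$ and $|w(i)-e_1^\top e^{iA}X(0)|\le nE\phi$. Lemma \ref{lem:read} gives
\[
\|\hat w-OX(0)\|\le\min\{6\gamma,\,n\eta+Ez/N\}+3nE\phi\le6nE\delta .
\]
Therefore $\|\hat X-X(0)\|\le6\kappa\delta$ and $\|v\|\le6\kappa^2(z+\delta)$. By variation of constants,
\[
\|W\|\le E(z+2n\phi+n\|v\|)\le8\kappa^3(z+\delta).
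\]
Finally, by \eqref{corr},
\[
X(2n)=e^{2nA}(X(0)-\hat X)+\int_0^{2n}e^{(2n-\tau)A}g\,d\tau,
\]
and the norm of this vector is at most $8\kappa^2\delta$.
\eproof

Call a cycle \emph{regular} if $z\le K\eta$ and $\phi\le\eta$. From now on we require
\begin{equation}\label{N1}
N\ge8(2c_1+n),
\end{equation}
so that $N\ge K$ and $(2c_1+n)\eta\le\gamma/2$.

\begin{lemma}\label{lem:reg}
(a) A regular cycle ends with $\|X\|\le3c\eta$, and the mean of $|y-r|$ over it is at most $(c_1+1)\eta$. At least one sample arrives during it, and all such samples lie in $\{\ell_-(r),\ell_+(r)\}$.

(b) Every cycle with $\phi\le\eta$ ends with $\|X\|\le2c\gamma$. In a run of such cycles with the same $H$ and $r$, all cycles from the third on are regular.
\end{lemma}
\proofnow
(a) Here $\delta\le3\eta$, so Lemma \ref{lem:cycle} gives the final bound and $|w|\le c_1\eta$. Since $\int|p|\le\int|q|\le n\eta$, the bound on the mean follows.

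Consider a probe with $\sigma=1$. It starts with $\bar y\le\ell_-(r)$. Let $\tau_1$ be the time of its first sample, or $i+Nh$ if none has arrived by then. By \eqref{ed1}, $y\le\ell_+(r)$ at $\tau_1$. So \eqref{pb} gives
\[
\eta(J-n)\le p(\tau_1)\le\ell_+(r)-r+c_1\eta .
\]
Hence $\eta J\le3\gamma/2<\eta N$, which shows that a sample did arrive. Throughout $[i,i+1]$ we also get
\[
r-c_1\eta\le y\le\ell_+(r)+(2c_1+n)\eta .
\]
The case $\sigma=-1$ is symmetric, and $|y-r|\le c_1\eta$ during the correction. Thus $y$ stays in $[\ell_-(r)-\gamma/2,\ell_+(r)+\gamma/2]$, which contains no other level.

(b) The first claim holds because $\delta\le2\gamma$. In the second cycle of a run, $\delta\le2\eta+2c\gamma/N\le3c\eta$, so it ends with $\|X\|\le3c^2\eta\le K\eta$. The third cycle is therefore regular, and by (a) so are the later ones.
\eproof

Lemmas \ref{lem:read}--\ref{lem:reg} use only that $g$ is a bounded measurable signal. An aborted cycle is an initial segment of the complete cycle obtained by setting $g=0$ after the abort. The bounds along the cycle, and the restriction on the samples in Lemma \ref{lem:reg}(a), therefore hold up to and including the abort instant.

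\subsection{Identifier}

For a nominal plant put
\[
\begin{gathered}
\xi=x+A^\top\psi(0)\theta,\qquad a=\psi_n(0)\theta,\\
F(y)=(\psi(y)-\psi(0))\theta .
\end{gathered}
\]
Since $I-AA^\top=bb^\top$,
\begin{equation}\label{xi}
\dot\xi=A\xi+b(u+a)+F(y),\qquad y=\xi_1,\quad F(0)=0 .
\end{equation}
The parameter $\theta$ need not be identifiable, but we show that $(\xi,a,F)$ is.

Let $\mathcal V$ be the span of the entries of $\psi(\cdot)-\psi(0)$, and let $\nu=\dim\mathcal V\le nm$. Point evaluations span the dual of $\mathcal V$. So we can fix $r_1,\dots,r_\nu$ such that no nonzero element of $\mathcal V$ vanishes at all of them. Put $r_{\nu+1}=0$, $r_*=\max_j|r_j|$ and
\[
R_*=r_*+c(2c\gamma+2r_*+2\gamma)+4\gamma .
\]
Divide $[0,1]$ into $\nu+1$ equal intervals, and let $\varrho$ equal $r_j$ on the $j$th one. Let $\mathcal I$ denote integration from $0$. For $\zeta=(\pi,\chi_1,\dots,\chi_n)$, with $\pi$ a polynomial of degree at most $n$ and $\chi_i\in\mathcal V$, define on $[0,1]$
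\[
Q_\zeta=\pi+\sum_{i=1}^n\mathcal I^i(\chi_i\circ\varrho).
\]

The linear map $\zeta\mapsto Q_\zeta$ is injective. Indeed, $Q_\zeta$ is piecewise polynomial, and for $1\le i\le n$ its $i$th derivative jumps by $\chi_i(r_{j+1})-\chi_i(r_j)$ at the $j$th break point. If $Q_\zeta=0$, then $\chi_i(r_j)=\chi_i(0)=0$ for all $j$. Hence every $\chi_i$ is zero, and so is $\pi$.

Thus $\|Q_\zeta\|_\infty$ is a norm on a finite-dimensional space, and it dominates every seminorm. Fix $B\ge1$ such that, for all $\zeta$,
\begin{equation}\label{B}
\max\Big\{\Lip Q_\zeta,\ \sum_{i=1}^n\Lip\big(\chi_i|_{[-R_*,R_*]}\big)\Big\}\le B\|Q_\zeta\|_\infty .
\end{equation}
Neither $R_*$ nor $B$ depends on $N$. We now fix integers $N$ and $M$ that satisfy \eqref{N1} and
\begin{equation}\label{NM}
N\ge32B\gamma(c_1+1),\qquad M\ge B\max\{12,16R_*\}.
\end{equation}

The \emph{experiment} with step $H$ consists of one cycle $\mathcal C(H,0)$, followed by $M$ cycles $\mathcal C(H,r_j)$ for each $j=1,\dots,\nu+1$ in turn. It has $S=1+M(\nu+1)$ cycles. Let $[t_a,t_b]$ be the interval occupied by all its cycles except the first. Let $L\ge1$ be a Lipschitz constant of $\bar\theta\psi$ on $[-R_*,R_*]$, and put
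\[
H_0=\frac{\min\{T,1/(8nL)\}}{2n(S+1)} .
\]

Consider a pair $(\check x(t_a),\check\theta)$ with $\|\check\theta\|\le\bar\theta$, and drive the nominal model from this pair with the recorded input. The pair is \emph{consistent} if the model output $\check y$ exists on $[t_a,t_b]$ and
\begin{equation}\label{cons}
|\check y|\le R_*,\qquad \check y(\bar t_k)=y(\bar t_k)\ \text{ for all }\bar t_k\in[t_a,t_b].
\end{equation}
We write $\check\xi,\check a,\check F$ for the quantities in \eqref{xi} that belong to the pair.

\begin{lemma}\label{lem:id}
Let the plant be nominal, and let an experiment be completed with $H\le H_0$ and with $\phi\le\eta$ in every cycle. Then the true pair is consistent, and every consistent pair satisfies $\check F=F$, $\check a=a$ and $\check\xi=\xi$ on $[t_a,t_b]$.
\end{lemma}
\proofnow
By Lemma \ref{lem:reg}(b), every cycle in $[t_a,t_b]$ starts with $z\le2c\gamma+2r_*$. Lemma \ref{lem:cycle} and \eqref{pb} give $|y-r|\le R_*-r_*$ there. So the true pair is consistent.

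Let $\Lambda=t_b-t_a\le1/(8nL)$, and regard signals as functions of $\varsigma=(t-t_a)/\Lambda\in[0,1]$. The set point is then $\varrho(\varsigma)$. In each run of $M$ cycles, all but the first two are regular. By Lemma \ref{lem:reg}(a) and \eqref{NM},
\begin{equation}\label{L1}
\int_0^1|y-\varrho|\,d\varsigma\le\frac{2R_*}{M}+(c_1+1)\eta\le\frac1{4B},
\end{equation}
and every point of $[0,1]$ is within $3/M\le1/(4B)$ of a sampling instant.

Take a consistent pair and put $e=y-\check y$. Integrate \eqref{xi} for both solutions and subtract. The input cancels, and
\begin{equation}\label{e}
e=\pi+\sum_{i=1}^n\mathcal I^i(\chi_i\circ y)+\sum_{i=1}^n\Lambda^i\mathcal I^i\big(\check F_i(y)-\check F_i(\check y)\big),
\end{equation}
where $\chi_i=\Lambda^i(F_i-\check F_i)\in\mathcal V$ and
\[
\pi(\varsigma)=\sum_{i=1}^n(\xi_i-\check\xi_i)(t_a)\frac{(\Lambda\varsigma)^{i-1}}{(i-1)!}+(a-\check a)\frac{(\Lambda\varsigma)^n}{n!}.
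\]
Let $Q=Q_\zeta$ for this $\zeta$. On $[0,1]$, each $\mathcal I^i$ with $i\ge1$ maps $L^1$ to $L^\infty$ with norm at most one. By \eqref{B} and \eqref{L1}, replacing $y$ by $\varrho$ changes the first sum in \eqref{e} by at most $\|Q\|_\infty/4$. The second sum is bounded by $n\Lambda L\|e\|_\infty\le\|e\|_\infty/8$. Hence
\[
\|e-Q\|_\infty\le\tfrac14\|Q\|_\infty+\tfrac18\|e\|_\infty .
\]
This gives first $\|e\|_\infty\le2\|Q\|_\infty$, and then $\|e-Q\|_\infty\le\frac12\|Q\|_\infty$.

At the sampling instants $e=0$, so $|Q|\le\frac12\|Q\|_\infty$ there. Their density and \eqref{B} now give
\[
\|Q\|_\infty\le\tfrac12\|Q\|_\infty+\tfrac14\|Q\|_\infty .
\]
Thus $Q=0$ and $\zeta=0$. This means $\check F=F$, $\check a=a$ and $\check\xi(t_a)=\xi(t_a)$. Uniqueness of solutions of \eqref{xi} finishes the proof.
\eproof

A \emph{landing input} for a consistent pair is an input
\begin{equation}\label{land}
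u(t)=\begin{cases}-\check a+H^{-n}v_i,& i\le\frac{t-t_b}{H}<i+1,\ 0\le i<n,\\ -\check a,& t\ge t_b+nH,\end{cases}
\end{equation}
with $v\in\mathbb R^n$, under which the model satisfies $|\check y|<\gamma$ on $[t_b,t_b+nH]$ and $\check\xi(t_b+nH)=0$.

\begin{lemma}\label{lem:land}
Under the hypotheses of Lemma \ref{lem:id}, suppose also that $H\bar\theta\Psi(\gamma)\le\eta$. Then every consistent pair has a landing input.
\end{lemma}
\proofnow
By Lemma \ref{lem:id} we may work with the true system \eqref{xi}. Put $\Xi=D_H\xi$ and $\tau=(t-t_b)/H$. The last cycle of the experiment is regular and has set point $0$, so
\[
\|\Xi(0)\|\le3c\eta+H\|\psi(0)\theta\|\le(3c+1)\eta .
\]
Let $\tilde g(y)=HD_HF(\operatorname{sat}y)$, where $\operatorname{sat}$ is the projection onto $[-\gamma,\gamma]$. This function is globally Lipschitz and $\|\tilde g\|\le2\eta$. For $v\in\mathbb R^n$ let $\Xi^v$ start at $\Xi(0)$ and solve $\Xi'=A\Xi+bv_i+\tilde g(\Xi_1)$ on each $[i,i+1)$. The map
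\[
v\mapsto-G^{-1}\Big(e^{nA}\Xi(0)+\int_0^ne^{(n-\tau)A}\tilde g(\Xi^v_1)\,d\tau\Big)
\]
is continuous and has bounded range. By Brouwer's theorem it has a fixed point $v$, and for this $v$ we have $\Xi^v(n)=0$. Variation of constants gives, on $[0,n]$,
\[
\|\Xi^v\|\le\kappa(1+\kappa)\big(\|\Xi(0)\|+2\eta\big)\le c_1\eta<\gamma .
\]
So the saturation is never active, and $v$ defines a landing input.
\eproof

\subsection{Controller Design and Stability Analysis}

The controller works in stages $s=1,2,\dots$ and keeps an estimate $\hat\Theta$ of $\Theta$. The adaptive law doubles $\hat\Theta$ whenever an attempt to hold the output fails. Stage $s$ uses the current $\hat\Theta$ and
\begin{equation}\label{stage}
\begin{aligned}
R_s&=s!\,(|y(0)|+R_*),\\
H_s&=2^{-s}\min\Big\{H_0,\frac{\eta}{\hat\Theta\Psi(R_s+\gamma)}\Big\},\\
\bar H&=\min\Big\{1,\frac{\eta}{\hat\Theta\Psi(2\gamma)}\Big\}.
\end{aligned}
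\end{equation}
Note that $H_{s+1}\le H_s\le\bar H$. The full procedure is Algorithm \ref{alg}.

\begin{algorithm}
\caption{Adaptive control with a fixed output threshold}\label{alg}
\begin{algorithmic}[1]
\State Set $s=1$ and $\hat\Theta=\bar\theta$.
\State Run the experiment with step $H=H_s$. If a sample with $|\bar y|>R_s$ arrives, abort, increase $s$ by one and repeat this line.
\State Start a \emph{hold}. If the experiment just completed is the first completed one, and some consistent pair has a landing input, select one by a fixed rule and apply it (\emph{silent hold}). Otherwise run cycles $\mathcal C(H,0)$, replacing $H$ by $\min\{2H,\bar H\}$ before each (\emph{active hold}).
\State If $\bar y\notin\{\ell_-,\ell_+\}$ at the start of the hold or at a later arrival, abort, double $\hat\Theta$, increase $s$ by one and go to line 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
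Let $\gamma,\bar\theta,T>0$. Consider the plant \eqref{plant} under Assumption \ref{ass}, with the detector \eqref{ed1} and Algorithm \ref{alg}. For every $x(0)\in\mathbb R^n$ the solution exists on $[0,\infty)$ and has the following properties.
\begin{enumerate}
\item[(i)] There are finitely many stages, $x$ and $u$ are bounded, and the inter-event times of each detector have a positive lower bound, which may depend on the solution. The quantity $\limsup_{t\to\infty}(\|x\|+|u|)$ has a bound independent of $x(0)$.
\item[(ii)] If the plant is nominal, then $y(t)=0$ for all $t\ge T$, and $x$ and $u$ are constant on $[T,\infty)$. Both detectors transmit finitely many times, and never after $T$.
\item[(iii)] Whether or not the plant is nominal, the set $\{t:|y(t)|\ge2\gamma-d\}$ is bounded and has measure at most $T$.
\end{enumerate}
\end{theorem}
\proofnow
Each stage starts with $|\bar y|\le R_s$. This is clear for $s=1$, and stage $s$ can end only with $|\bar y|\le R_s+\gamma\le R_{s+1}$. Hence $|y|\le R_s+\gamma$ during the experiment of stage $s$. By \eqref{band}, $|y|\le2\gamma$ during a hold. From \eqref{env} and \eqref{stage}, every cycle therefore satisfies
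\begin{equation}\label{phi}
\phi\le\eta\Theta/\hat\Theta\le\bar\phi:=\eta\Theta/\bar\theta .
\end{equation}
Within a stage, $f$ is bounded and $u$ takes finitely many values on bounded intervals. So within a stage the state cannot escape and the samples cannot accumulate. The rest of the proof has four steps.

\emph{Step 1: an active hold with $\hat\Theta\ge\Theta$ is never aborted.} All cycles of such a stage have $\phi\le\eta$. By Lemma \ref{lem:reg}, the last cycle of its experiment is regular, and it ends with $\|D_Hx\|\le3c\eta$ and $\bar y\in\{\ell_-,\ell_+\}$. Multiplying $H$ by a factor in $[1,2]$ multiplies $\|D_Hx\|$ by at most $2^{n-1}$, and $3c\,2^{n-1}\le K$. So the next cycle is regular. All its samples lie in $\{\ell_-,\ell_+\}$, so it is completed, and it again ends with $\|D_Hx\|\le3c\eta$. Induction proves the claim.

A silent hold occurs at most once, and then $\hat\Theta=\bar\theta$. It follows that finitely many holds are aborted and that
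\begin{equation}\label{hat}
\hat\Theta\le2\max\{\bar\theta,\Theta\}.
\end{equation}

\emph{Step 2: there are finitely many stages.} Suppose not. By Step 1, every stage with $s$ large ends with an aborted experiment. Let $z_s$ be the value of $\|D_{H_s}x\|$ at the start of stage $s$. The first cycle of this stage has $z=z_s$. By Lemma \ref{lem:cycle} and \eqref{phi}, the others have $z\le c(\gamma+\bar\phi)+2r_*$. Using Lemma \ref{lem:cycle} again and $\|P\|\le C_N$, we get
\[
\|D_{H_s}x\|\le cz_s+C_0
\]
throughout the experiment, with $C_0$ independent of $s$. Since $H_{s+1}\le H_s$, it follows that $z_{s+1}\le cz_s+C_0$, so $z_s=O(c^s)$. At the abort instant, however, $R_s<|y|\le z_{s+1}$. This is impossible for large $s$, because $R_s$ grows like $s!$.

So there is a last stage. Its experiment is completed, its hold lasts forever, and the solution is global.

\emph{Step 3: proof of (i) and (iii).} The experiments and the first $n$ steps of the landing input together last at most
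\begin{equation}\label{time}
\sum_s2n(S+1)H_s<T,
\end{equation}
where the sum is finite. Outside the experiments \eqref{band} applies. This proves (iii).

Suppose the last hold is silent. Then eventually $|y|\le2\gamma$, $|u|\le\bar\theta\Psi(0)$ and $\|f\|\le\Theta\Psi(2\gamma)$. Choose $k\in\mathbb R^n$ such that $A-ke_1^\top$ is Hurwitz. The equation
\[
\dot x=(A-ke_1^\top)x+ky+bu+f
\]
gives an ultimate bound on $x$ that is independent of $x(0)$.

Suppose the last hold is active. Then eventually $H=\bar H$, and one cycle later $z\le c(\gamma+\bar\phi)$ in every cycle. Lemma \ref{lem:cycle} and the constant $C_N$ bound $X$ and $U$. By \eqref{hat}, $\bar H$ has a positive lower bound independent of $x(0)$. This gives the ultimate bounds on $x$ and $u$.

In both cases $\dot y$ is bounded on $[0,\infty)$, say by $V$, so $\bar t_{k+1}-\bar t_k\ge\gamma/V$. Within a cycle, the input changes only on a grid of spacing $HN^{-2}$ that contains both ends of the cycle. The steps $H$ are bounded below, and the aborts and the landing add finitely many instants. This proves (i).

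\emph{Step 4: proof of (ii).} By Step 2 some experiment is completed. During the first completed one, $\hat\Theta=\bar\theta\ge\Theta$, so $\phi\le\eta$. By \eqref{stage}, Lemmas \ref{lem:id} and \ref{lem:land} apply, and the hold is silent. It starts with $\bar y\in\{\ell_-,\ell_+\}$ by Lemma \ref{lem:reg}.

By Lemma \ref{lem:id}, the selected model has the same equation \eqref{xi} and the same state $\xi(t_b)$ as the plant. Hence $|y|<\gamma$ during the landing. Every level in $(-\gamma,\gamma)$ is $\ell_-$ or $\ell_+$, so the hold is not aborted, and $\xi(t_b+nH)=0$. From then on $u=-a$, and \eqref{xi} gives $\xi\equiv0$. Since $y$ and $u$ are now constant, neither detector fires again. Finally, $t_b+nH<T$ by \eqref{time}, and (i) allows only finitely many earlier events.
\eproof

\begin{remark}\label{rem:cost}
The parameters are chosen in the order $r_j$, $R_*$, $B$, $(N,M)$, $H_0$, and they depend only on $n,\psi,\gamma,\bar\theta,T$. They are conservative, and our bound on the probing input, $C_NH^{-n}$, is large. All updates are algebraic, as in \cite{zuo}, with one exception: at a single instant the controller solves \eqref{cons} and finds a landing input. Part (ii) needs these solutions exactly. Parts (i) and (iii) do not, since their proofs are valid for any $\check\theta$ with $\|\check\theta\|\le\bar\theta$ and any $v$ in \eqref{land}.
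\end{remark}

\subsection{Limits of the Output Detector}

The next theorem shows that three features of Theorem \ref{main} are forced by the detector. Exactness cannot survive disturbances, the bound in (iii) cannot be lowered, and a controller that tolerates time-varying parameters needs some knowledge of $\psi$. A controller is called \emph{deterministic} if its input up to any time is determined by the samples and arrival times received up to that time. Algorithm \ref{alg} is of this kind.

\begin{theorem}\label{lower}
Fix $x(0)$ and the detector \eqref{ed1}. Suppose a deterministic controller yields a solution on $[0,\infty)$ with bounded $x$ and $u$ for $\theta=0$ and every bounded measurable $\Delta=\Delta_1e_1$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, some $\Delta_1$ with $|\Delta_1|\le\epsilon$ causes infinitely many samples and $\limsup_{t\to\infty}|y|\ge\gamma-d$.
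\item[(b)] Some bounded $\Delta_1$ causes $\limsup_{t\to\infty}|y|\ge2\gamma-d$.
\item[(c)] There is a plant \eqref{plant} with some smooth $\psi$, with $\Delta=0$ and with a scalar $|\theta(t)|\le1$, whose output escapes in finite time under this controller.
\end{enumerate}
\end{theorem}
\proofnow
Write $y_k=y(\bar t_k)$.

(a) Suppose $\Delta_1$ is defined up to $\bar t_k$, and continue it by $\epsilon$ or by $-\epsilon$. If neither choice produced a new sample, both would receive the same input. The two outputs would then differ by $2\epsilon(t-\bar t_k)$ while both stayed within $\gamma$ of $y_k$, which is impossible. Choose a sign that produces a sample, and repeat. The resulting solution has bounded $\dot y$, so $\bar t_k\to\infty$. Consecutive samples are adjacent levels, and hence $\max\{|y_k|,|y_{k+1}|\}\ge\gamma-d$.

(b) Take the solution from (a), with $|\dot y|\le V$. Its inter-event times are at least $\gamma/V$. Choose $\sigma_k=\pm1$ with $\sigma_ky_k=|y_k|$, and put $\alpha_k=y_k+\sigma_k\gamma k/(k+1)$. Let $\lambda_k$ be the tent function on $[\bar t_k,\bar t_{k+1}]$ that is $0$ at the ends and $1$ at the midpoint. On this interval define
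\[
\tilde y=(1-\lambda_k)y+\lambda_k\alpha_k .
\]
By convexity $|\tilde y-y_k|<\gamma$ before $\bar t_{k+1}$, so $\tilde y$ generates the same samples as $y$, at the same times. Also $|\dot{\tilde y}-\dot y|\le(2V/\gamma)2\gamma+V=5V$. Since $Ae_1=0$, the function $x+(\tilde y-y)e_1$ is the closed-loop solution for the bounded disturbance $\Delta_1+\dot{\tilde y}-\dot y$. It satisfies $\limsup|\tilde y|\ge\limsup|\alpha_k|\ge2\gamma-d$.

(c) Suppose a bounded $\Delta_1$ is defined up to $\bar t_k$. Continuing it by zero gives a bounded input and no new sample on $(\bar t_k,\bar t_k+\tau_k]$, for some $\tau_k\in(0,2^{-k}]$. On this interval use instead $\Delta_1=\gamma/\tau_k-x_2$, with $x_2:=u$ if $n=1$. The input and $x_2$ are unchanged before $\bar t_k+\tau_k$, and $y$ rises linearly by $\gamma$.

Repeating this makes $y$ increase to infinity in finite time, with $\Delta_1$ bounded on each $[\bar t_k,\bar t_{k+1})$. Choose a smooth $\psi_1\ge1$ with $\psi_1(y(t))\ge|\Delta_1(t)|$. The same trajectory solves \eqref{plant} with $\psi=\psi_1e_1$, $\theta=\Delta_1/\psi_1(y)$ and no disturbance.
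\eproof

\section{Example}\label{sec:ex}

We apply the results to the example of \cite{zuo},
\[
\dot x_1=x_2+\theta\cos y,\qquad \dot x_2=u+\theta(y+1),
\]
with $\theta=1$, $\bar\theta=1.5$ and $x(0)=(5,-5)^\top$. The values below follow from the theorems; no simulation is reported.

Here $\mathcal V=\operatorname{span}\{\cos y-1,\,y\}$, so the set points $1,-1,0$ can be used. We have $\xi=(x_1,x_2+\theta)^\top$ and $a=\theta$, so Lemma \ref{lem:id} identifies $\theta$ itself. The correction \eqref{corr} is
\[
v_0=\tfrac12(5\hat w_0-7\hat w_1),\qquad v_1=\tfrac12(5\hat w_1-3\hat w_0).
\]
For every threshold, and also for every other initial state, Theorem \ref{main} gives $x(t)=(0,-1)^\top$ and $u(t)=-1$ for $t\ge T$, with no further transmission. By comparison, the ultimate bound proved in \cite{zuo} is at least $1.5$.

Now let $\theta$ vary and let disturbances act, with any finite bounds. For the two output thresholds used in \cite{zuo}, $\gamma=0.05$ and $\gamma=0.3$, we have $d=0$ and $d=0.1$. The output is then ultimately below $0.1$ and $0.5$ in magnitude, respectively. Both values are optimal in the sense of Theorem \ref{lower}(b).

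\section{Conclusion}\label{sec:con}

For disturbance-free plants of the form \eqref{plant} with constant parameters of known bound, a fixed output threshold costs neither globality nor accuracy. Given exact arrival times and one exact computation, finitely many messages bring the output to zero in a prescribed time. Under bounded perturbations of unknown size, the same controller attains the smallest ultimate bound that a deterministic controller with bounded state and input can guarantee. It remains open whether exactness is possible for all locally Lipschitz $\psi$ without a known parameter bound, and how the results change with an unknown input gain or a limit on the input amplitude.

\appendix
\noindent{\bf Proof of Lemma \ref{lem:read}: }
Regard $y$ as a function of $\tau$, and let $\bar y_0$ be the held sample at $\tau=i$. Since $p(i)=0$, we have $w(i)=y(i)-r$, and $|y(i)-\bar y_0|<\gamma$. There are two cases.

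\emph{Case 1:} the first sample $y^*$ arrives at $\tau^*\in(i+(J-1)h,i+Jh]$ with $J\le N$. Then $|y^*-y(i)|<2\gamma$ and $\eta J\le4\gamma$, which gives the first bound. Since $y^*=r+w(\tau^*)+p(\tau^*)$, \eqref{pb} gives
\[
|\hat w_i-w(\tau^*)|=|p(\tau^*)-\sigma\eta J|\le n\eta .
\]
As $\tau^*-i\le Nh=1/N$, the second bound follows.

\emph{Case 2:} no sample arrives in $(i,i+1/N]$. Then $|\hat w_i-w(i)|=|\bar y_0-y(i)|<\gamma$, which gives the first bound. The output changes by less than $2\gamma$ on this interval, whereas \eqref{pb} gives $|p(i+1/N)|\ge\eta(N-n)\ge3\gamma$. Hence
\[
|w(i+1/N)-w(i)|>\gamma>|\hat w_i-w(i)|,
\]
which gives the second bound.
\eproof

\end{document}
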